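# Deterministic equivalents for random feature regression with general feature maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of random feature ridge regression (RFRR) is given by a closed formula in the eigenvalues of the feature map, provided the eigenfunctions satisfy a Hanson–Wright inequality. We identify and prove the formula that holds without this hypothesis. Its parameter is a function that assigns a weight to every input and every neuron, and the risk is computed from a killed Markov chain on inputs and neurons. The approximation is dimension-free, and its error is governed by the size of one explicit kernel at two independent points. The theorem covers polynomial networks on log-concave data with arbitrary covariance, and ReLU networks on any spherical data distribution with nearly orthogonal samples. It reduces to the eigenvalue formula when the leverage scores concentrate. Conversely, for bounded features in the proportional regime, a mean-square form of our condition is necessary and sufficient for the predicted log-determinant to be correct.

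## 1 Introduction

Much of the quantitative theory of overparametrization and scaling laws rests on the random feature model [RR07]

$$
\hat f(x;\boldsymbol a)=\frac1{\sqrt p}\sum_{j\le p}a_j\,\varphi(x,w_j),\qquad w_j\sim_{\rm iid}\mu_w .
$$

Its risk was first computed for particular distributions, in proportional [MM22] and polynomial [HLM24] high-dimensional limits. Defilippis, Loureiro and Misiakiewicz [DLM24] proved a dimension-free formula, conjectured in [SKGB23], in which the feature map enters only through its eigenvalues.

Their proof requires all quadratic forms in the eigenfunctions to concentrate as they do for Gaussian vectors. They point out that many nonlinear models violate this assumption, and they expect the formula to be valid much more widely. Later work still needs a hypothesis of this kind [WCMM26], or postulates Gaussian universality [OP26].

We ask what the risk is for a general feature map and data distribution. The Hanson–Wright hypothesis combines two separate properties. The first is that all points have the same leverage. This can be dropped, at the price of a new formula. The second is that two independent points interact weakly. This is the property that makes a mean-field description possible. Our contributions are as follows.

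1. We define a deterministic equivalent for general feature maps, and prove that it approximates the bias and the variance under weak interaction (Theorem 3.3).
2. We recover the formula and the rate of [DLM24] for polynomially related $n$ and $p$, and extend them to polynomially small ridge (Corollary 3.4). We then treat two classes of nonlinear networks whose leverage scores need not concentrate (Corollaries 3.5 and 3.6).
3. We prove a necessary and sufficient condition for the log-determinant prediction, both for the new equivalent and for the eigenvalue-only one (Theorem 4.1).

The proof starts from a reweighted population problem and continuously exchanges population mass for random samples and neurons. Along this flow the resolvent is nearly a martingale, and the risk is nearly a conserved quantity.

**Further related works.** Dimension-free equivalents for ridge and kernel regression appear in [CM24, MS24], and [RWL26] applies them to anisotropic data. Like the classical results [BZ08, LLC18], they rely on concentration of quadratic forms. Non-constant weights occur for elliptical data [EK09] and variance profiles [DB25]. A different failure of Gaussian equivalence is studied in [WHLFM25].

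Our fixed point is a two-sided version of the coherent potential approximation [So67]. For Gaussian process regression, a position-dependent equation of this type was derived non-rigorously in [MO01]. Incoherence is known to give free limiting spectra for submatrices of projections [Ku23], and [Ya16] characterizes the Marchenko–Pastur law by a condition on the random resolvent. The idea of following a resolvent along a martingale flow is taken from [SW19], and our sum rule is modeled on [Gu01].

## 2 Setting

We observe $y_i=f_\star(x_i)+e_i$ for $i\le n$, where $x_i\sim_{\rm iid}\mu_x$ and the noise is independent and centered with variance $\sigma_e^2$. With $Z_{ij}=\varphi(x_i,w_j)/\sqrt p$, the estimator is $\hat{\boldsymbol a}=(Z^\top Z+\lambda)^{-1}Z^\top y$. Its excess risk, averaged over the noise, is $\mathcal B+\mathcal V$, where

$$
\mathcal B=\mathbb E_x\big(f_\star(x)-\mathbb E_e\hat f(x)\big)^2,\qquad \mathcal V=\mathbb E_x\operatorname{Var}_e\hat f(x).
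$$

We put inputs and neurons in one space. Set $N=n+p$, $m=n\wedge p$, and

$$
\Omega=\mathcal X\sqcup\mathcal W,\qquad \mu=n\mu_x+p\mu_w,\qquad \hat\mu=\sum_i\delta_{x_i}+\sum_j\delta_{w_j}.
$$

Let $\mathcal K(x,w)=-\mathcal K(w,x)=\varphi(x,w)/\sqrt{p\lambda}$, and let $\mathcal K$ vanish on pairs of the same type. Given a measure $\rho$ and a function $g$ on $\Omega$, define $R_\rho g$ as the solution $v$ of

$$
v(\omega)+\int\mathcal K(\omega,\zeta)v(\zeta)\,\rho(d\zeta)=g(\omega),\qquad\omega\in\Omega,
$$

and set $\Gamma_\rho(\cdot,\omega')=R_\rho\,\mathcal K(\cdot,\omega')$. For $\rho=\hat\mu$ these are the normal equations of RFRR, with $a_j=v(w_j)/\sqrt\lambda$. Extending $f_\star$ by zero on $\mathcal W$, we obtain

$$
\mathcal B=\int(R_{\hat\mu}f_\star)^2\,d\mu_x,\qquad \mathcal V=\sigma_e^2\sum_i\int\Gamma_{\hat\mu}(x,x_i)^2\,\mu_x(dx).\tag{1}
$$

**Conventions.** Every object may depend on $N$, and constants are uniform in $N$.

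- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_DN^{-D}$ for every $D$.
- A random variable is *tame* if its $L_q$ norms are at most $C_qN^C$, with $C$ independent of $q$.
- It is *negligible* if these norms are at most $C_{q,D}N^{-D}$ for all $q$ and $D$.

In such statements $\omega,\omega'\sim\mu/N$ and $x\sim\mu_x$ are independent fresh points. Unlabeled norms and inner products are those of $L_2(\mu)$. Throughout, $\varphi$ and $f_\star$ are tame with unit second moment, and $N^{-C}\le\lambda\le N^C$.

## 3 Deterministic equivalents

A *weight* is a function $s:\Omega\to(0,1]$ such that $1/s$ is tame. To a weight we attach

$$
A(\omega,\omega')=\sqrt{s(\omega)s(\omega')}\;\Gamma_{s\mu}(\omega,\omega'),\qquad u=\sqrt s\,R_{s\mu}f_\star,\qquad \mathsf Sh(\omega)=\int A(\omega,\zeta)^2h(\zeta)\,\mu(d\zeta).
$$

These are population quantities. The kernel $A$ is the response of the reweighted ridge problem to a perturbation at one point, and $u$ collects its residual and its coefficients.

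**Definition 1 (Deterministic equivalents).** Let $s$ be the unique weight satisfying

$$
s(\omega)=\frac1{1+\Gamma_{s\mu}(\omega,\omega)}.\tag{2}
$$

Set $\chi=\mathbf 1_{\mathcal X}/(ns)$ and $h=\sum_{k\ge0}\mathsf S^k\chi$. The equivalents of the bias and variance are

$$
\mathsf B=\int h\,u^2\,d\mu,\qquad\mathsf V=\sigma_e^2\int_{\mathcal X}s\;\mathsf Sh\;d\mu .
$$

Appendix A shows that these objects exist, that a monotone iteration solves (2), and that $\mathsf S1=1-s$. Thus $\mathsf S$ is the transition operator of a reversible Markov chain on $\Omega$, killed at $\omega$ with probability $s(\omega)$. The function $h$ is the expected sum of $\chi$ along a trajectory.

**Assumption 3.1 (Incoherence).** For some numbers $\epsilon\ge m^{-1/2}$, $U\ge\|u\|$ and $\kappa\ge N^{-C}$, w.o.p.

$$
|A(\omega,\omega')|\le\epsilon,\qquad|u(\omega)|\le\epsilon U,\qquad A(x,x)\le\kappa,\qquad|A(\omega,x)|\le\epsilon\sqrt\kappa .
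$$

With $\kappa=1$, the last two conditions follow from the first and (2). A smaller $\kappa$ only sharpens the variance bound.

**Assumption 3.2 (Stability).** For some numbers $\tau\ge1$ and $s_\pm>0$, w.o.p.

$$
\sum_{k\ge0}\mathsf S^k1(\omega)\le\tau,\qquad s_-\le s(x)\le s_+ .
$$

The number $\tau$ bounds the expected lifetime of the chain. If $s\ge s_0$ w.o.p. on all of $\Omega$, one may take $\tau=2/s_0$.

**Main result.**

**Theorem 3.3 (Test error of RFRR).** *There is an absolute constant $C_0$ with the following property. If Assumptions 3.1 and 3.2 hold and $\mathcal E:=(\tau\log N)^{C_0}\epsilon\le1$, then w.o.p.*

$$
|\mathcal B-\mathsf B|\le\mathcal E\,\frac{U^2}{ns_-},\qquad|\mathcal V-\mathsf V|\le\mathcal E\,\sigma_e^2\,\kappa\,\frac{s_+}{s_-}.
$$

We make three comments.

(a) No dimension appears. Apart from tameness, nothing is assumed about individual eigenfunctions, and the leverage $A(\omega,\omega)$ need not concentrate.

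(b) The error scales with the risk. With $U=\|u\|$, the bias bound is $O(\mathcal E\,\mathsf B)$ whenever $s_+/s_-$ is bounded and $\int_{\mathcal X}u^2d\mu\gtrsim\|u\|^2$. For constant weights, the latter is the condition on the target in [DLM24, Assumption 3.2].

(c) The proof uses only that $\chi$ is bounded. Other choices of $\chi$ give the risk on a subpopulation, or under a covariate shift with bounded density.

**Particular cases.** Write $\varphi=\sum_k\xi_k\psi_k\otimes\phi_k$, $\Sigma=\operatorname{diag}(\xi_k^2)$ and $f_\star=\sum_k\beta_k\psi_k$, allowing $\xi_k=0$. The parameter $\nu_2$ of [DLM24] solves

$$
\lambda=n\nu_2\Big(1-\frac{d_1}n\Big)\Big(1-\frac{d_1}p\Big),\qquad d_j=\operatorname{Tr}\Sigma^j(\Sigma+\nu_2)^{-j},\qquad d_1<m .
$$

The *flat weight* equals $1-d_1/n$ on $\mathcal X$ and $1-d_1/p$ on $\mathcal W$. Define

$$
\ell_j(x)=\sum_k\Big(\frac{\xi_k^2}{\xi_k^2+\nu_2}\Big)^j\psi_k(x)^2,\qquad\Upsilon=\frac{d_2}n+\frac{(d_1-d_2)^2}{n(p-d_2)},
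$$

and define $\ell_j(w)$ in the same way from the $\phi_k$. The equivalents of [DLM24] can be written as

$$
\mathsf B_{n,p}=\frac1{1-\Upsilon}\sum_k\beta_k^2\,\frac{\nu_2^2+\frac{d_1-d_2}{p-d_2}\,\nu_2\xi_k^2}{(\xi_k^2+\nu_2)^2},\qquad\mathsf V_{n,p}=\frac{\sigma_e^2\,\Upsilon}{1-\Upsilon}.
$$

**Corollary 3.4 (Flat leverage).** *Suppose that Assumption 3.1 holds for the flat weight with $U=\|u\|$, and that w.o.p. $|\ell_j(x)-d_j|\le\epsilon n$ and $|\ell_j(w)-d_j|\le\epsilon p$ for $j=1,2$. Put $\tau=2/[(1-\Upsilon)(1-d_2/p)]$. If $\mathcal E\le1$, then w.o.p.*

$$
|\mathcal B-\mathsf B_{n,p}|\le\mathcal E\,\nu_2\langle\beta,(\Sigma+\nu_2)^{-1}\beta\rangle,\qquad|\mathcal V-\mathsf V_{n,p}|\le\mathcal E\,\sigma_e^2\kappa .
$$

*The Hanson–Wright assumption of [DLM24] implies these hypotheses, with $\epsilon=2m^{-1/2}\log^2N$ and $\kappa=2(d_1/n)\log^2N$.*

No negative power of $\lambda$ appears here. The rate $m^{-1/2}$ therefore persists down to $\lambda=N^{-C}$, as long as $\tau$ stays bounded.

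For the next result, let $d(\nu)=\operatorname{Tr}\Sigma(\Sigma+\nu)^{-1}$, and let $\tilde O$ hide powers of $\log N$.

**Corollary 3.5 (Polynomial networks).** *Suppose that $\|g\|_{L_q}\le Cq^C\|g\|_{L_2}$ for all $q\ge2$, both on the span of $f_\star$ and $\{\psi_k:\xi_k\ne0\}$, and on the span of $\{\phi_k:\xi_k\neq0\}$. There is $c>0$, depending only on $C$, such that if $\gamma\ge1$ and $d(\gamma\lambda/n)\le cm$, then Assumptions 3.1 and 3.2 hold with*

$$
U=\|u\|,\quad\epsilon=\tilde O\big(\sqrt{\gamma/m}\big),\quad\tau,\ s_-^{-1}=\tilde O(\gamma),\quad s_+=1,\quad\kappa=\tilde O\big(\gamma\,d(\lambda/n)/n\big).
$$

By [CW01], polynomials of bounded degree satisfy the moment condition under every log-concave law. The corollary thus gives the risk of polynomial networks with polynomial targets, for any input covariance and in any dimension. This includes the power-law model whose spectrum is studied in [PXZ26]. When $\xi_k^2\asymp k^{-\alpha}$ and $\lambda/n\gtrsim m^{-\alpha}$, one can take $\gamma=O(1)$, so that $\mathcal E=\tilde O(m^{-1/2})$.

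**Corollary 3.6 (Nearly orthogonal data).** *Let $\varphi(x,w)=\sigma(\langle w,x\rangle)$, where $\sigma$ is a fixed Lipschitz function and $w$ is standard Gaussian. Let $\mu_x$ be any distribution on the unit sphere, in any dimension, such that $|\langle x,x'\rangle|\le N^{-c}$ w.o.p. for independent $x,x'$. Suppose that $\|f_\star\|_{L_q(\mu_x)}\le C_q$ for all $q$, $m\ge N^c$, and $\lambda\ge c\,(1\vee n/p)$. Then, for some $c'>0$, w.o.p.*

$$
|\mathcal B-\mathsf B|\le N^{-c'},\qquad|\mathcal V-\mathsf V|\le\sigma_e^2N^{-c'} .
$$

Subject to near orthogonality, the inputs may be sparse, may mix components of different dimensions, or may be the output of a fixed deep network.

## 4 The limits of universality

We now show that weak interaction is a real restriction on this kind of description. Let $T_\rho:L_2(\rho|_{\mathcal W})\to L_2(\rho|_{\mathcal X})$ be the operator with kernel $\mathcal K$, and set

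$$
\mathcal F(\rho)=\log\det(1+T_\rho^*T_\rho),\qquad\mathsf F(s)=\mathcal F(s\mu)+\int(s-1-\log s)\,d\mu .
$$

Then $\mathcal F(\hat\mu)=\log\det(1+Z^\top Z/\lambda)$, and $\mathsf F(s)$ is the value predicted for it by the weight $s$.

**Theorem 4.1 (Necessary and sufficient condition).**

*(i) If the numbers of samples and features are independent Poisson variables with means $n$ and $p$, then $\mathbb E\mathcal F(\hat\mu)\le\mathsf F(s)$ for every feature map and every weight.*

*(ii) Suppose that $|\varphi|\le C$, that $n/p$ and $\lambda$ lie in $[1/C,C]$, and that $s\ge1/C$ is any weight. For fixed or Poisson sample sizes, $\mathbb E\mathcal F(\hat\mu)=\mathsf F(s)+o(N)$ if and only if*

$$
\int\big(s(\omega)+A(\omega,\omega)-1\big)^2d\mu+\iint A(\omega,\omega')^4\,d\mu\,d\mu=o(N).\tag{3}
$$

Part (ii) applies both to the solution of (2) and to the flat weight. For the solution of (2), the first term vanishes. The second is a mean-square version of incoherence, and Assumption 3.1 bounds it by $\epsilon^2N+o(1)$.

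For the flat weight, the first term is $\operatorname{Var}\ell_1(x)/n+\operatorname{Var}\ell_1(w)/p$. So the eigenvalue-only prediction of the log-determinant is correct exactly when the leverage is flat and the kernel is incoherent.

Flat leverage alone does not suffice. Take $x$ uniform on $\{1,\dots,n\}$ and $\varphi(x,w)=w_x$, with independent random signs $w_x$. The flat weight solves (2) exactly. However, $A(x,x')=(d_1/n)\mathbf 1_{x=x'}$, so (3) fails.

**Remark 4.1.** The converse concerns the log-determinant. We do not claim that (3) is necessary for the risk of every individual target. Theorem 3.3 also uses a high-probability form of incoherence, which is stronger than (3).

## References

- [BZ08] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.
- [CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
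- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [DB25] I.-M. Dabo, J. Bigot. High-dimensional ridge regression with random features for non-identically distributed data with a variance profile. arXiv:2504.03035.
- [DLM24] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- [EK09] N. El Karoui. Concentration of measure and spectra of random matrices. *Ann. Appl. Probab.*, 2009.
- [Gu01] F. Guerra. Sum rules for the free energy in the mean field spin glass model. *Fields Inst. Commun.*, 2001.
- [HLM24] H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
- [Ku23] D. Kunisky. Generic MANOVA limit theorems for products of projections. Preprint, 2023.
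- [LLC18] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 2018.
- [LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- [MM22] S. Mei, A. Montanari. The generalization error of random features regression. *Comm. Pure Appl. Math.*, 2022.
- [MO01] D. Malzahn, M. Opper. A variational approach to learning curves. *NIPS*, 2001.
- [MS24] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- [OP26] D. Oliveira, E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- [PXZ26] E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- [RWL26] L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks. arXiv:2608.28564.
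- [SKGB23] J. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning. Preprint, 2023.
- [So67] P. Soven. Coherent-potential model of substitutional disordered alloys. *Phys. Rev.*, 1967.
- [SW19] P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.
- [vdG95] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 1995.
- [WCMM26] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- [WHLFM25] G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.
- [Ya16] P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.*, 2016.

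# Appendix

## A Background on the resolvent and the fixed point

Each measure below is a finite sum of atoms plus a measure with bounded density with respect to $\mu$. We discard the null set of points $\omega$ for which $\mathcal K(\omega,\cdot)\notin L_2(\mu)$.

**Lemma A.1.** *Both $R_\rho$ and $\Gamma_\rho$ are contractions on $L_2(\rho)$. Moreover, $\Gamma_\rho(\omega,\omega')=\pm\Gamma_\rho(\omega',\omega)$, with the plus sign for points of the same type, and*

$$
\int\Gamma_\rho(\zeta,\omega)^2\rho(d\zeta)=\Gamma_\rho(\omega,\omega)\le\int\mathcal K(\zeta,\omega)^2\rho(d\zeta),\tag{4}
$$

$$
R_{\rho'}g=R_\rho g-\int\Gamma_\rho(\cdot,\zeta)\,R_{\rho'}g(\zeta)\,(\rho'-\rho)(d\zeta),\tag{5}
$$

$$
R_{\rho+\delta_\zeta}g=R_\rho g-\frac{\Gamma_\rho(\cdot,\zeta)\,R_\rho g(\zeta)}{1+\Gamma_\rho(\zeta,\zeta)}.\tag{6}
$$

*Proof.* The operator $\mathcal K$ is skew-adjoint on $L_2(\rho)$, so $1+\mathcal K$ is invertible. The function $v=R_\rho g$ satisfies

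$$
\|v\|_\rho^2=\langle v,g\rangle_\rho,\qquad\|v\|_\rho^2+\|\mathcal Kv\|_\rho^2=\|g\|_\rho^2 .
$$

This gives the contraction bounds. Taking $g=\mathcal K(\cdot,\omega)$ and evaluating the defining equation at $\omega$ gives (4). The sign rule holds because conjugation by $\mathbf 1_{\mathcal X}-\mathbf 1_{\mathcal W}$ transposes $\mathcal K$. To verify (5), apply $1+\mathcal K\rho$ to both sides. Evaluating (5) at $\zeta$ with $\rho'=\rho+\delta_\zeta$ gives (6). ∎

We record some consequences. The formula

$$
R_\rho g(\omega)=g(\omega)-\langle\mathcal K(\omega,\cdot),(1+\mathcal K)^{-1}g\rangle_\rho
$$

shows that these quantities are tame, and that they change negligibly when $\mathcal K$ and $g$ do.

With $\mathcal K_s=\sqrt s\,\mathcal K\sqrt s$ acting on $L_2(\mu)$, we have

$$
A=\mathcal K_s(1+\mathcal K_s)^{-1},\qquad AA^*=\tfrac12(A+A^*),\qquad\sqrt s\,R_{s\mu}g=(1-A)(\sqrt s\,g).\tag{7}
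$$

In particular, $\|u\|\ge\|\sqrt sf_\star\|/(1+\|\mathcal K_s\|)\ge N^{-C}$. Finally, (4) gives $\mathsf S1(\omega)=A(\omega,\omega)$, which equals $1-s(\omega)$ when (2) holds.

**Lemma A.2.** *Exactly one weight solves (2).*

*Proof.* By (5), the derivative of $\Gamma_\rho(\omega,\omega)$ in the direction $\delta_\zeta$ is $-\Gamma_\rho(\omega,\zeta)\Gamma_\rho(\zeta,\omega)$. It is nonpositive for points of the same type and nonnegative otherwise.

Write $s\preceq s'$ if $s\le s'$ on $\mathcal X$ and $s\ge s'$ on $\mathcal W$. The right side of (2) preserves this order. Its iterates, started from the maximal element $\mathbf 1_{\mathcal X}$, therefore converge pointwise. The limit solves (2) by dominated convergence, and $1/s$ is tame by (4).

For uniqueness, let $s$ and $s'$ be solutions. Put $z=\log(s'/s)$ and $s_r=se^{rz}$, and let $A_r$ be the kernel attached to $s_r$. The function

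$$
\Phi(r)=\int z(\omega)\big(s_r(\omega)+A_r(\omega,\omega)\big)d\mu
$$

satisfies $\Phi(0)=\Phi(1)$. By (4) and Cauchy–Schwarz,

$$
\Phi'(r)=\int z^2\big(s_r+A_r(\omega,\omega)\big)d\mu-\iint z(\omega)z(\zeta)A_r(\omega,\zeta)A_r(\zeta,\omega)\,d\mu\,d\mu\ \ge\int z^2s_r\,d\mu .
$$

Hence $z=0$. ∎

**Lemma A.3.** *For the solution of (2), the operator $\sum_k\mathsf S^k$ preserves tame functions and negligible functions. If $s\ge s_0$ w.o.p., then $\sum_k\mathsf S^k1\le2/s_0$ w.o.p.*

*Proof.* The operator $\mathsf S$ has a symmetric nonnegative kernel and $\mathsf S1\le1$, so it contracts every $L_q$. For $r\in(0,1]$ we have $\mathsf S1\le1-r+\mathbf 1_{s<r}$. By induction,

$$
\mathsf S^k1\le(1-r)^k+\sum_{j<k}\mathsf S^j\mathbf 1_{s<r}.
$$

Take $r=k^{-1/2}$. Since $1/s$ is tame, we obtain $\|\mathsf S^k1\|_{L_q}\le C_{q,D}k^{-D}$ for $k\ge N^C$. We also have $|\mathsf S^kg|^2\le\mathsf S^k1\cdot\mathsf S^k(g^2)$. So for tame $g$ the series can be cut after $N^C$ terms with negligible error. This proves the first claim, and the choice $r=s_0$ then gives the second. ∎

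## B Proof of the deterministic equivalent for RFRR

### B.1 An approximate conservation law

**Proposition B.1.** *Let $s$ be any weight, and put $D(\omega)=s(\omega)+A(\omega,\omega)-1$. Let $g$ be tame, possibly random but independent of the sample. Set $v=\sqrt sR_{s\mu}g$ and $\hat v=\sqrt sR_{\hat\mu}g$. Let $\tau\ge1$, $L=\tau\log^2N$ and $N^{-1/2}\le\epsilon\le L^{-70}$. Suppose that, for some function $0\le h_0\le1$, w.o.p.*

$$
|D(\omega)|,\ |A(\omega,\omega')|,\ |v(\omega)|\le\epsilon,\qquad\|v\|\le1,\qquad(h_0-\mathsf Sh_0)(\omega)\ge\frac1{2\tau}.
$$

*Then, for each deterministic $h$ with $|h|\le1$, w.o.p.*

$$
\Big|\int(h-\mathsf Sh)\hat v^2d\mu-\int hv^2d\mu\Big|\le L^{25}\epsilon,\qquad\|\hat v\|^2\le7\tau,
$$

$$
\big|s(\omega)\big(1+\Gamma_{\hat\mu}(\omega,\omega)\big)-1\big|\le L^{17}\epsilon .
$$

*The same holds if $\hat\mu$ contains $n-1$ inputs instead of $n$.*

*Proof.* We may assume that $N$ is large.

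**Step 0: Reductions.** Clip $\varphi$, $g$ and $1/s$ at a large power of $N$. By Appendix A, every quantity in the statement changes negligibly. The hypotheses then hold w.o.p. in the relaxed form

$$
|D(\omega)|,\ |A(\omega,\omega')|,\ |v(\omega)|\le2\epsilon,\qquad\|v\|^2\le2,\qquad(h_0-\mathsf Sh_0)(\omega)\ge\frac1{3\tau}.\tag{8}
$$

We may also replace $\hat\mu$ by a Poisson process of intensity $\mu$. Indeed, the counts $(n,p)$ and $(n-1,p)$ each have probability at least $c/N$, so conditioning on them preserves w.o.p. statements.

**Step 1: The flow.** Let $(T_j,\zeta_j)$ be a Poisson process on $[0,1]\times\Omega$ with intensity $dt\otimes\mu$. Define

$$
\rho_t=\sum_{T_j\le t}\delta_{\zeta_j}+(1-t)s\mu,\qquad A_t=\sqrt s\,\Gamma_{\rho_t}\sqrt s,
$$

$$
D_t(\omega)=s(\omega)+A_t(\omega,\omega)-1,\qquad\theta_t=\frac1{1+D_t}.
$$

We index a family of fields by $\iota\in\Omega\cup\{*\}$, setting $v_t^\omega=A_t(\cdot,\omega)$ and $v_t^*=\sqrt sR_{\rho_t}g$. By (5) and (6), each field satisfies

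$$
\dot v=A_tv\ \text{ between arrivals},\qquad\Delta v=-\theta(\zeta)v(\zeta)A(\cdot,\zeta)\ \text{ at an arrival }\zeta.\tag{9}
$$

The jump is evaluated at the left limit. The drift of $v$ is therefore $A_t\big((1-\theta_t)v\big)$.

Since $\rho_t\ge(1-t)s\mu$, Lemma A.1 gives the deterministic bounds

$$
\|A_t\|_{\rm op}\le\frac1{1-t},\qquad\|v_t^\omega\|^2\le\frac{A_t(\omega,\omega)}{1-t}.\tag{10}
$$

W.o.p. there are at most $2N$ arrivals. In that case all fields and $\theta_t$ are bounded by $N^C$, and hence $\int_0^1\|A_t\|_{\rm op}dt\le C\log N$.

**Step 2: The bootstrap and its exceptional sets.** For $k\in\{h,h_0\}$, define

$$
Q_t(\iota,\iota')=\int(k-t\,\mathsf Sk)\,v_t^\iota v_t^{\iota'}d\mu .
$$

Note that $Q_0(\zeta,\zeta)=\mathsf Sk(\zeta)$. We propagate three bounds:

- **(a)** $\int(v_t^\iota)^4d\mu\le F:=L^{20}\epsilon^2$;
- **(b)** $|D_t(\omega)|,\ |v_t^\iota(\omega)|\le\epsilon_1:=L^{17}\epsilon$;
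- **(c)** $|Q_t-Q_0|\le\delta:=L^{25}\epsilon$, at $(\iota,\iota')$ and at $(\iota,\iota)$, for both choices of $k$.

These bounds can fail at some indices, such as points that have already been sampled. We now specify where they are claimed.

Each tracked quantity is the sum of its initial value, a drift, and a compensated jump martingale. Steps 3–5 assign deterministic thresholds $\bar J$ and $\bar V$ to each martingale. We truncate the martingale by discarding jumps larger than $\bar J$, together with their compensator, and by stopping when its predictable quadratic variation reaches $\bar V$.

Freedman's inequality [vdG95, Lemma 2.1] states that such a martingale satisfies

$$
\mathbb P\big(\sup_t|M_t|\ge r\big)\le2\exp\Big(-\frac{r^2}{2(\bar V+\bar Jr)}\Big).
$$

For every fixed choice of indices, it therefore stays below $\sqrt{\bar V}\log N+\bar J\log^2N$ w.o.p.

Call a pair of indices *bad at time $t$* if a condition in (8) involving one or both indices fails, or if an associated truncated martingale has exceeded this bound on $[0,t]$. Otherwise call it *good*. Fix $\eta=N^{-C'}$ with $C'$ large. Call $\iota$ *regular at time $t$* if both of the following hold:

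- the points forming a bad pair with $\iota$ have $\mu$-measure at most $\eta$;
- for every $T_j\le t$, the pair $(\iota,\zeta_j)$ was good at all times before $T_j$.

W.o.p., two independent fresh points form a good pair at time $1$, and so do a fresh point and $*$. By Markov's inequality and the compensation formula for Poisson processes, the following event therefore holds w.o.p.:

- there are at most $2N$ arrivals;
- the index $*$ is regular at time $1$;
- the irregular points at time $1$ have measure at most $\eta$;
- each $\zeta_j$ is regular at all times before $T_j$.

We work on this event, and claim that (a)–(c) hold at every time for all regular indices and all good pairs of regular indices. At time $0$ this follows from (8).

Suppose the claim holds on $[0,T)$, and fix indices that are regular and good at time $T$. In an integral over $\zeta$, the points that are irregular, or that form a bad pair with these indices, have measure at most $3\eta$. Their contributions are below $N^{-10}$ when $C'$ is large, and we omit them.

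No arrival up to time $T$ lies in this exceptional set. Thus, once the thresholds $\bar J$ and $\bar V$ are verified outside it, the true and truncated martingales agree on $[0,T]$ up to an omitted error.

We will prove (a)–(c) on $[0,T]$ with their right sides halved. This closes the argument, because the sets of regular indices and good pairs only shrink, and all quantities are $N^C$-Lipschitz between arrivals.

First, (c) with $k=h_0$ and (8) give $\|v_t^\iota\|^2\le7\tau$. Together with (10), this yields

$$
\|v_t^\omega\|^2\le b_t:=\min\Big(7\tau,\frac2{1-t}\Big),\qquad\exp\int_0^1b_t\,dt\le L^2 .
$$

We also have $|Q_t|\le3$ and $|1-\theta_t|\le2|D_t|\le2\epsilon_1$. We will use the elementary bound

$$
\int_0^1\min\big(a^2,\,b^2(1-t)^{-2}\big)dt\le2ab.\tag{11}
$$

**Step 3: Fourth moments.** Use the inequality

$$
0\le(v+j)^4-v^4-4v^3j\le8v^2j^2+3j^4 .
$$

Since the kernel $A_t(\omega,\zeta)^2$ is symmetric,

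$$
\iint v(\omega)^2A_t(\omega,\zeta)^2v(\zeta)^2\,d\mu\,d\mu\le b_t\int v^4d\mu .
$$

By (9), the drift of $\int v^4d\mu$ is therefore at most

$$
4\big\langle v^3,A_t((1-\theta_t)v)\big\rangle+9b_t\int v^4d\mu .
$$

We have $\|v^3\|\le\epsilon_1\sqrt F$. The time integral of the first term is thus at most $L^2\epsilon_1^2\sqrt F=o(\epsilon^2)$.

The jump at $\zeta$ is

$$
-4\theta(\zeta)v(\zeta)\,(A_t^*v^3)(\zeta)+O\big(v(\zeta)^2F\big).
$$

Hölder's inequality gives $|A_t^*v^3(\zeta)|\le F$, so we can take $\bar J=C\epsilon_1F$. Using either this pointwise bound or (10), the rate of quadratic variation is at most

$$
C\min\big(\tau F^2,\ \epsilon_1^4F(1-t)^{-2}\big)+CF^3 .
$$

By (11), we can take $\bar V=C\sqrt\tau\,\epsilon_1^2F^{3/2}$. The martingale is then $O(L^{33}\epsilon^{5/2})=o(\epsilon^2)$.

The initial value is at most $8\epsilon^2$. Grönwall's inequality gives $\int v_t^4d\mu\le9L^{18}\epsilon^2\le F/2$.

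**Step 4: Entries.** The jumps of $v_t^\iota(\omega)$ are $O(\epsilon_1^2)$. Their rate of quadratic variation is

$$
\int\theta_t(\zeta)^2A_t(\omega,\zeta)^2v_t^\iota(\zeta)^2d\mu\le2F .
$$

With $\bar J=C\epsilon_1^2$ and $\bar V=3F$, the martingale is at most $L^{11}\epsilon$. The drift is at most $2\bar D_t\|v_t^\omega\|\|v_t^\iota\|$, where $\bar D_t$ is the running supremum of $|D|$ over regular points.

These estimates also apply with $\iota=\omega$, and give

$$
\bar D_t\le2L^{11}\epsilon+2\int_0^tb_r\bar D_r\,dr .
$$

Hence $\bar D_t\le2L^{15}\epsilon$. Substituting this bound for a general $\iota$ gives $|v_t^\iota(\omega)|\le L^{16}\epsilon\le\epsilon_1/2$.

**Step 5: The conserved quantity.** Write $v=v^\iota_t$ and $v'=v^{\iota'}_t$. The jump of $Q_t(\iota,\iota')$ at $\zeta$ is

$$
-\theta(\zeta)v(\zeta)Q_t(\zeta,\iota')-\theta(\zeta)v'(\zeta)Q_t(\zeta,\iota)+\theta(\zeta)^2v(\zeta)v'(\zeta)Q_t(\zeta,\zeta).\tag{12}
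$$

The compensators of the first two terms cancel the motion between arrivals, up to terms containing the factor $1-\theta_t$. The explicit time dependence of $Q_t$ contributes $-\int vv'\,\mathsf Sk\,d\mu$. Since $\mathsf Sk(\zeta)=Q_0(\zeta,\zeta)$, the total drift is

$$
\int v(\zeta)v'(\zeta)\,(Q_t-Q_0)(\zeta,\zeta)\,d\mu+O\big(\tau\epsilon_1(1+\|A_t\|_{\rm op})\big).\tag{13}
$$

By (12), we can take $\bar J=C\epsilon_1$. For the quadratic variation, note that

$$
Q_t(\cdot,\iota')=A_t^*\big((k-t\mathsf Sk)v'\big).
$$

Its squared norm is at most $C\tau(1-t)^{-2}$ by (10), and at most $2$ at time $0$. Using either the first bound, or the second together with (c), we get

$$
\int v(\zeta)^2Q_t(\zeta,\iota')^2d\mu\le C\min\Big(\frac{\tau\epsilon_1^2}{(1-t)^2},\ \epsilon_1^2+\tau\delta^2\Big).
$$

The second term of (12) is treated in the same way, and the third contributes at most $CF$. By (11), we can take $\bar V=C(\epsilon_1^2+\tau\epsilon_1\delta)$.

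The martingale and the integrated error in (13) together are therefore at most

$$
E_0:=C\big(L\epsilon_1+\sqrt{L\epsilon_1\delta}\big)\le CL^{4.5}\epsilon_1 .
$$

First apply (13) with $\iota=\iota'\in\Omega$. Grönwall's inequality with rate $b_t$ gives $|(Q_t-Q_0)(\zeta,\zeta)|\le L^2E_0$ at regular points. For general indices it follows that

$$
|Q_t-Q_0|\le E_0+7\tau L^2E_0\le CL^{7.5}\epsilon_1\le\delta/2 .
$$

This closes the bootstrap. At $t=1$ we have $\rho_1=\hat\mu$, and a fresh point is regular w.o.p. The three conclusions follow. ∎

### B.2 Approximation guarantees for the bias and variance

*Proof of Theorem 3.3.* Take $C_0=140$. The function

$$
h_0=\tau^{-1}\min\Big(\tau,\sum_k\mathsf S^k1\Big)
$$

satisfies $h_0-\mathsf Sh_0\ge1/\tau$ w.o.p. By Lemma A.3, the function $h$ of Definition 1 is tame, and w.o.p.

$$
0\le h\le H:=\frac{2\tau}{ns_-},\qquad|h-\mathsf Sh-\chi|\le3\epsilon H.\tag{14}
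$$

In fact $h-\mathsf Sh=\chi$, but only (14) will be used.

Apply Proposition B.1 to $\min(h/H,1)$, which differs negligibly from $h/H$. For every field satisfying the hypotheses of the proposition, w.o.p.

$$
\int\chi\hat v^2d\mu=\int hv^2d\mu+O(H\delta).\tag{15}
$$

For the bias, take $g=f_\star/U$. Then (1) and (15) give $\mathcal B=\mathsf B+O(H\delta U^2)$.

For the variance, let the superscript $(i)$ denote removal of $x_i$ from $\hat\mu$. Equations (1) and (6) give

$$
\mathcal V=\sigma_e^2\sum_i\frac{s(x_i)}{\big(1+D^{(i)}(x_i)\big)^2}\int\chi(\omega)A^{(i)}(\omega,x_i)^2\,d\mu .
$$

The point $x_i$ is independent of the remaining sample. Apply (15) with $g=\sqrt{s(x_i)/\kappa}\,\mathcal K(\cdot,x_i)$. The integral equals $\mathsf Sh(x_i)+O(H\delta\kappa)$.

Also, w.o.p. $|D^{(i)}(x_i)|\le\delta$ and $\mathsf Sh(x_i)\le2H\kappa$. A union bound over $i$ gives

$$
\mathcal V=\sigma_e^2\sum_is(x_i)\,\mathsf Sh(x_i)+O(\sigma_e^2\,ns_+H\delta\kappa).
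$$

Clip the summands at $2s_+H\kappa$, which is a negligible change. By Hoeffding's inequality, the sum is w.o.p. within $O(s_+H\kappa\sqrt n\log N)$ of its mean $\int_{\mathcal X}s\,\mathsf Sh\,d\mu$. Since $\epsilon\ge n^{-1/2}$ and $\tau\delta=o(\mathcal E)$, both bounds follow. ∎

## C Derivation of the particular cases

### C.1 Proof of Corollary 3.4

Write $s_x$ and $s_w$ for the two values of the flat weight. The singular values of $\mathcal K_s$ are $|\xi_k|/\sqrt{\nu_2}$, so

$$
A(x,x)=\frac{\ell_1(x)}n,\qquad\mathsf S\mathbf 1_{\mathcal X}(x)=\frac{\ell_2(x)}n,\qquad\mathsf S\mathbf 1_{\mathcal W}(x)=\frac{\ell_1(x)-\ell_2(x)}n .
$$

The symmetric formulas hold on $\mathcal W$. Hence $|D|\le\epsilon$ w.o.p. Averaging gives $1/s_x=1+\mathbb E\Gamma_{s\mu}(x,x)$, and likewise for $s_w$. By (4), $1/s$ is therefore tame.

On functions bounded by $1$ and constant on each side, $\mathsf S$ acts w.o.p., up to an error $3\epsilon$, as the matrix

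$$
M=\begin{pmatrix}d_2/n&(d_1-d_2)/n\\(d_1-d_2)/p&d_2/p\end{pmatrix},\qquad\det(1-M)=(1-\Upsilon)\Big(1-\frac{d_2}p\Big).
$$

Thus $h_0=\tau^{-1}(1-M)^{-1}\mathbf 1$ satisfies the hypothesis of Proposition B.1. The function $h=(1-M)^{-1}\chi$ satisfies (14), with values

$$
h_x=\frac1{ns_x(1-\Upsilon)},\qquad h_w=\frac{d_1-d_2}{p-d_2}\,h_x .
$$

Appendix B.2 therefore applies. Diagonalizing (7) gives

$$
\int_{\mathcal X}u^2d\mu=ns_x\sum_k\frac{\nu_2^2\beta_k^2}{(\xi_k^2+\nu_2)^2},\qquad\int_{\mathcal W}u^2d\mu=ns_x\sum_k\frac{\nu_2\xi_k^2\beta_k^2}{(\xi_k^2+\nu_2)^2}.
$$

It follows that $\int hu^2d\mu=\mathsf B_{n,p}$ and $\|u\|^2/(ns_x)=\nu_2\langle\beta,(\Sigma+\nu_2)^{-1}\beta\rangle$. Since $\mathbb E\ell_j=d_j$, we also have

$$
\int_{\mathcal X}s\,\mathsf Sh\,d\mu=ns_xh_x-1=\frac\Upsilon{1-\Upsilon}.
$$

Finally, the assumption of [DLM24] states that a positive semidefinite quadratic form in $(\psi_k)$ or $(\phi_k)$ deviates from its mean by $r$ times its Frobenius norm with probability at most $Ce^{-r/C}$. Taking $r=\log^2N$ gives, w.o.p.,

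$$
|\ell_j-d_j|\le\min(d_1,\sqrt{d_1})\log^2N .
$$

For rank-one forms it gives $g^2\le(1+\log^2N)\,\mathbb Eg^2$. Apply this on each side to $u$, and to $A(\cdot,\omega')$ conditionally on $\omega'$. This yields the stated $\epsilon$ and $\kappa$. ∎

### C.2 Proof of Corollary 3.5

We argue on $\mathcal X$; the argument on $\mathcal W$ is symmetric. By the fourth-moment bound, we can choose $c\le1/16$ so that an event of probability at most $\sqrt c$ carries at most half of $\mathbb Eg^2$, for every $g$ in the span.

Let $\vartheta$ be the largest number in $[0,1/\gamma]$ such that $\mathbb E[sg^2]\ge\vartheta\,\mathbb Eg^2$ on the span. It is positive because $s>0$.

Put $\boldsymbol\psi=(\xi_k\psi_k)_k$. By the monotonicity in the proof of Lemma A.2, raising $s$ to $1$ on $\mathcal W$ increases $\Gamma_{s\mu}(x,x)$. Therefore

$$
\Gamma_{s\mu}(x,x)\le\boldsymbol\psi^\top\big(n\,\mathbb E[s\boldsymbol\psi\boldsymbol\psi^\top]+\lambda\big)^{-1}\boldsymbol\psi\le\boldsymbol\psi^\top(n\vartheta\Sigma+\lambda)^{-1}\boldsymbol\psi.\tag{16}
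$$

The right side has mean at most $d(\gamma\lambda/n)/(n\vartheta)\le c/\vartheta$. Markov's inequality and (2) now give

$$
\mathbb E[sg^2]\ge\frac{\vartheta}{2(\vartheta+\sqrt c)}\,\mathbb Eg^2 .
$$

By maximality, either $\vartheta=1/\gamma$ or $\vartheta\ge1/4$. In both cases $\vartheta\ge1/(4\gamma)$.

By Minkowski's inequality and the moment assumption with $q=\log^2N$, the right side of (16) is w.o.p. at most a power of $\log N$ times its mean. With Lemma A.3, this gives the bounds on $s_-$, $\tau$ and $\kappa$.

Finally, take $g=f_\star$ or $g=\mathcal K(\cdot,\omega')$. On each side of $\Omega$, the function $R_{s\mu}g$ belongs to the corresponding closed span. Hence $v=\sqrt sR_{s\mu}g$ satisfies, w.o.p.,

$$
|v(\omega)|\le\tilde O\big(\sqrt{\gamma/m}\big)\,\|v\| .
$$

This proves Assumption 3.1. ∎

### C.3 Proof of Corollary 3.6

Let $K_x=\mathbb E_w\varphi(\cdot,w)\varphi(\cdot,w)$ and $K_w=\mathbb E_x\varphi(x,\cdot)\varphi(x,\cdot)$ be the two population kernels, and put $c_0=(\mathbb E\varphi)^2$. The Hermite expansion gives $|K_x(x,x')-c_0|\le|\langle x,x'\rangle|$. Moreover,

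$$
\|\mathbb Exx^\top\|_{\rm op}^2\le\mathbb E\langle x,x'\rangle^2=O(N^{-2c}).
$$

The map $w\mapsto\varphi(\cdot,w)\in L_2(\mu_x)$ is therefore $O(N^{-c/2})$-Lipschitz. Gaussian concentration, in $w$ and then in $w'$, gives $\|K_w-c_0\|_{L_q}\le C_qN^{-c/2}$. It also gives $K_w(w,w)\le C$ w.o.p. By (4), $s\ge1/C$ w.o.p., so $\tau$ and $1/s_-$ are bounded.

Let $\Pi$ be the projection onto $\sqrt s$ in $L_2(n\mu_x)$. The block $A_{\mathcal{XX}}$ equals $G(1+G)^{-1}$, where $0\preceq G\preceq\sqrt sK_x\sqrt s/\lambda$. Thus

$$
\langle v,A_{\mathcal{XX}}v\rangle=\min_z\big\{\|v-z\|^2+\langle z,Gz\rangle\big\}.
$$

Choosing $z=(1-\Pi)v$ shows that

$$
0\preceq A_{\mathcal{XX}}\preceq\Pi+\lambda^{-1}(1-\Pi)\sqrt s\,(K_x-c_0)\sqrt s\,(1-\Pi).
$$

The kernel of $\Pi$ is $O(1/n)$. Hence the kernel on the right has $L_q(\mu_x\otimes\mu_x)$ norm at most $C_qN^{-c/2}$.

For even $q$, this norm is monotone in the positive semidefinite order. Indeed, if $0\preceq k_1\preceq k_2$, then the entrywise difference $k_2^q-k_1^q$ is positive semidefinite by the Schur product theorem, so its integral is nonnegative. The same norm bound therefore holds for $A_{\mathcal{XX}}$ and, symmetrically, for $A_{\mathcal{WW}}$.

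Let $\omega,\omega'$ be independent points of the same type. For fixed $g$ and even $q$, (7) gives

$$
\mathbb E\big(Ag(\omega)\big)^q=\big\langle\mathbb E\,A(\omega,\cdot)^{\otimes q},g^{\otimes q}\big\rangle\le\big(\mathbb EA(\omega,\omega')^q\big)^{1/2}\|g\|^q\le C_qN^{-cq/4}\|g\|^q .
$$

Apply this to $A=\mathcal K_s-A\mathcal K_s$, column by column, and to $u=\sqrt sf_\star-A(\sqrt sf_\star)$. The first terms are small because $|\mathcal K_s|\le|\varphi|/\sqrt{cp}$ and $f_\star$ has bounded moments. By Markov's inequality, Assumption 3.1 holds with $\epsilon=N^{-c/5}$, $U=\sqrt n$ and $\kappa=1$. ∎

## D Proof of Theorem 4.1

**The sum rule.** Use the flow of Appendix B. Adding an atom at $\zeta$ increases $\mathcal F(\rho)$ by $\log(1+\Gamma_\rho(\zeta,\zeta))$, and the derivative of $\mathcal F$ in that direction is $\Gamma_\rho(\zeta,\zeta)$. Hence

$$
\frac d{dt}\mathbb E\mathcal F(\rho_t)=\mathbb E\int\Big[\log\frac{1+D_t}s-(1+D_t-s)\Big]d\mu .
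$$

Integrating in $t$ gives

$$
\mathsf F(s)-\mathbb E\mathcal F(\hat\mu)=\int_0^1\mathbb E\int\big[D_t-\log(1+D_t)\big]\,d\mu\,dt\ \ge0.\tag{17}
$$

This proves (i).

Now assume the hypotheses of (ii). When there are at most $2N$ arrivals, Lemma A.1 bounds $|A_t|$, $\theta_t$ and $1/\theta_t$ by a constant. In general these quantities grow at most polynomially in the number of arrivals. The complementary event is exponentially unlikely, so it contributes $o(1)$ to each estimate below, and we omit these terms.

Each added point changes $\mathcal F$ by $O(1)$. Poisson and fixed sample sizes therefore give expectations that differ by $O(\sqrt N)$.

Define

$$
X_t=\mathbb E\int D_t^2\,d\mu,\qquad Y_t=\mathbb E\iint A_t^4\,d\mu\,d\mu .
$$

The gap (17) is comparable to $\int_0^1X_t\,dt$, and the left side of (3) is $X_0+Y_0$.

Fix $r>0$. For $t\le1-r$, (10) bounds the operator norm and the column norms of $A_t$ by a constant $C_r$. Since $|1-\theta_t|\le C|D_t|$, the drifts of $A_t$ and $D_t$ satisfy

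$$
\big\|A_t(1-\theta_t)A_t\big\|_{\rm HS}+\Big\|\int A_t(\cdot,\zeta)A_t(\zeta,\cdot)\big(1-\theta_t(\zeta)\big)d\mu\Big\|\le C_r\|D_t\|.\tag{18}
$$

The bound on the second term follows from the Schur test.

**Sufficiency.** By (9) and (18), $\dot X_t\le C_r(X_t+Y_t)$. Next, integrate the drift computation of Step 3 over all columns. Its first-order term is at most $C_r\sqrt{X_tY_t}$, by (18) and the boundedness of the entries. Its remainder is at most $C_rY_t$.

Grönwall's inequality gives $X_t\le C_r'(X_0+Y_0)$ for $t\le1-r$. We also have $X_t\le CN$ at all times. If (3) holds, the gap is thus at most $o(N)+CrN$. Letting $r\to0$ shows that it is $o(N)$.

**Necessity.** We use the first term of the Fock space variance formula [LP17, Chapter 18]. It states that a square-integrable functional $G$ of a Poisson process of intensity $t\mu$ satisfies

$$
\operatorname{Var}G\ge t\int(\mathbb E\nabla_\zeta G)^2d\mu,
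$$

where $\nabla_\zeta G$ is the change caused by adding a point at $\zeta$.

By (9), $\nabla_\zeta D_t(\omega)=\mp\theta_t(\zeta)A_t(\omega,\zeta)^2$, with a deterministic sign. For $t\in[1/4,1/2]$, Jensen's inequality therefore gives

$$
X_t\ge\|\mathbb ED_t\|^2+c\iint(\mathbb EA_t)^4\,d\mu\,d\mu .
$$

On the other hand, (18) and the boundedness of the entries imply

$$
\|\mathbb ED_t-D_0\|^2+\iint(\mathbb EA_t-A_0)^4\,d\mu\,d\mu\le C\int_0^1X_{t'}\,dt' .
$$

Combining these inequalities and averaging over $t\in[1/4,1/2]$, we obtain $X_0+Y_0\le C\int_0^1X_t\,dt$. A gap of size $o(N)$ therefore forces (3). ∎
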